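# Textures as Occlusions: Exact Dead Leaves Models and Invisible Objects Under Weak Dependence

Claude

*Autonomous unpublished manuscript*

*Abstract*—Occlusion generates textures, through the dead leaves model, and it creates the boundaries that segmentation tries to find. We study both roles for stationary, finite-valued textures on $\mathbb Z^2$, allowing each leaf to carry a pattern that depends on its shape. We prove that sufficiently weakly coupled Markov random fields, including the Ising model with $0\le\beta\le0.23$, are exactly dead leaves models. On these textures, any finite region can be covered by a random object, generated independently of the background, without changing the distribution of the image. We then show that some noisy version of a texture is a dead leaves model with exponentially tailed leaf areas if and only if the texture's cumulants satisfy a summability condition. For the free-boundary Ising model, this means precisely $\beta<\beta_c$. Finally, in the worst case over all alphabets and all textures with a given dependence range, the critical fraction of noise-free pixels equals a site percolation threshold.

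*Index Terms*—occlusion models, dead leaves, texture, Markov random fields, image segmentation, cumulants, percolation

## I. INTRODUCTION

When one object covers another, the two sides of the boundary come from independent sources. Even if they have the same colors and patterns, the boundary interrupts their correlations. One might therefore expect that an occlusion of a correlated texture always leaves a statistical trace, and that a homogeneous model such as the Ising model could never be a pile of independent objects. We show that both expectations are false.

### A. Previous Work

McCann *et al.* [1], following [2], model images without clear edges as occlusions of random textures. They quantify dependence through dependence decay and persistence length, and use dead leaves to construct textures with these properties. Their framework suggests two converse questions. Which weakly dependent textures can be constructed by occlusion? And can an occlusion be edgeless for every statistic, not just for an edge detector?

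The dead leaves model is due to Matheron [3]; see [4], [5] for patterned leaves and general theory. It reproduces many statistics of natural images [6], and patterned versions supply training data for image restoration [7]. Pitkow [8] computes its multipoint probabilities from the law of the leaves. In the inverse direction, Gommes [9] gives a dead leaves realization of a Debye random medium, which is specified by its two-point function. We ask instead for equality of the entire law. We know of no earlier result of this kind for a general class of planar Markov random fields, the other classical texture model [10].

Texture synthesis methods conceal seams by pasting irregular patches [11] or by adapting the cut to the background [12], without an exact guarantee. Exact methods come from perfect simulation. We use Kalikow's decomposition of conditional laws [13], with the subcriticality conditions of [14], [15], and our recursion is related to that of Anand and Jerrum [16]. These samplers keep neighboring regions consistent by sharing random variables or reading previously sampled values. Our objects share nothing with their background and never read it. Our cumulant estimates use classical tools of cluster expansion [17]–[19].

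### B. Contributions

For stationary, finite-valued textures and patterned leaves, we prove three results. 1) An *exact representation*: if a pixel can be resampled by consulting fewer than one other pixel on average, then the texture is a dead leaves model and admits invisible occlusions of every finite region. 2) A *characterization up to noise*: for objects whose areas have exponential tails, each of these two conclusions is equivalent to summability of cumulants. 3) A *sharp worst-case threshold* on the noise needed for textures of finite persistence length.

### C. Outline

Section II gives the definitions and theorems. Section III constructs the invisible objects, Section IV treats Markov textures and segmentation, and Section V concludes. The theorems are proved in the appendices.

## II. MATHEMATICAL FRAMEWORK

We first relate invisible objects to dead leaves. We then give a condition under which both exist, and determine how far noise extends it.

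### A. Notation and Background

An image is a function $f:X\to V$, where $X=\mathbb Z^2$ and $V$ is finite. Distances are in $\ell^1$, and connected means 4-connected. A *texture* $F$ is a stationary random image. We write $F_A$ for its restriction to $A\subset X$ and $P_A$ for the law of $F_A$.

A *template* $t=(R,h)$ consists of a finite nonempty shape $R\subset X$ and a pattern $h:R\to V$. The *occlusion* $O_tf$ equals $h$ on $R$ and $f$ elsewhere. In a random template $T=(R,h)$, shape and pattern may be dependent. We call $T$ *light* if $\mathbb E z^{|R|}<\infty$ for some $z>1$.

For $0<\theta\le1$, the *noisy version* $F^\theta$ is obtained by independently retaining each pixel with probability $\theta$ and otherwise giving it a uniform value in $V$.

### B. Dead Leaves and Invisible Templates

**Definition 1** (Dead leaves texture). *Let $T$ be a random template with $\mathbb E|R|<\infty$, and let $\nu(t)=\sum_{x\in X}\Pr(T+x=t)$, where $T+x$ is the translate of $T$. Place copies of each template $t$ at the depths given by an independent Poisson process of rate $\nu(t)$ on $(0,\infty)$. The dead leaves texture of $T$ shows, at each pixel, the shallowest template covering it.*

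**Definition 2** (Invisible template). *A random template $T$, independent of $F$, is invisible on $F$ if $O_TF$ has the same law as $F$.*

Let $P^t$ be the law of $O_tF$. Templates meeting a finite set $A$ occur at the rate $\Lambda(A)=\mathbb E|\{a-y:a\in A,\,y\in R\}|$, so

$$|A|\le\Lambda(A)\le|A|\,\mathbb E|R|.\tag{1}$$

The next lemma is the usual recursion on the top leaf (cf. [8]).

**Lemma 1** (Balance). *Let $\mathbb E|R|<\infty$. Then $F$ has the law of the dead leaves texture of $T$ if and only if*

$$\sum_t\nu(t)\,(P^t_A-P_A)=0\quad\text{for every finite }A.\tag{2}$$

*In particular, this holds if $T$ is invisible on $F$.*

*Proof:* Only templates meeting $A$ contribute to (2). In a dead leaves texture, the shallowest of these is $t$ with probability $\nu(t)/\Lambda(A)$, and the templates beneath it form an independent copy of the texture. This gives (2). Conversely, (2) expresses $P_A$ through marginals on proper subsets of $A$, so it determines the law by induction. If $T$ is invisible, so is each $T+x$, and summing over $x$ gives (2). ∎

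### C. Constructing Invisible Templates

**Definition 3** (Lookup rule). *A lookup rule for $F$ is a probability distribution $\lambda$ on finite, possibly empty, sets $B\subset X\setminus\{0\}$, together with probability kernels $\phi_B$ from $V^B$ to $V$, such that almost surely*

$$\Pr\big(F(0)=v\mid F_{X\setminus\{0\}}\big)=\sum_B\lambda(B)\,\phi_B(v\mid F_B).$$

*Its mean is $m=\sum_B\lambda(B)|B|$. It is light if $\sum_B\lambda(B)z^{|B|}<\infty$ for some $z>1$. It has range $r$ if $\lambda$ is supported on sets within distance $r$ of the origin.*

That is, we can resample a pixel by choosing a random set of other pixels and looking only at those. Section IV gives such rules for Markov textures. Our main result follows; it is proved in Appendix A.

**Theorem 1** (Subcritical textures are occlusions). *Suppose $F$ has a lookup rule with $m<1$. For every finite nonempty $S\subset X$, there is a template $T=(R,h)$, invisible on $F$, with*

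$$R\supset S\quad\text{and}\quad\mathbb E|R|\le\frac{|S|}{1-m}.$$

*Consequently, $F$ is the dead leaves texture of $T$. Moreover:*

*(a) If the rule is light, then $T$ is light.*

*(b) If the rule has range $r$, then for each integer $k\ge0$, the probability that $R$ has a pixel farther than $kr$ from $S$ is at most $|S|m^{k+1}$.*

*(c) If the rule has range 1 and $S$ is connected, then $R$ is connected.*

The strict inequality is needed. If all pixels equal one fair coin toss, copying a neighbor is a rule with $m=1$. This texture is not ergodic, whereas dead leaves textures are.

### D. Complete Dependence Decay

For finite nonempty $C$, the *cumulant* $\kappa_C$ is the signed measure on $V^C$ defined recursively by

$$P_A=\sum_{\pi}\bigotimes_{C\in\pi}\kappa_C,\tag{3}$$

where $\pi$ runs over the partitions of $A$. Equivalently, $\kappa_C(f)$ is the joint cumulant of the indicators of $\{F(x)=f(x)\}$, $x\in C$. When $|C|\ge2$, it sums to zero in each coordinate. Applying the noise to each coordinate of (3) therefore shows that the cumulants of $F^\theta$ are

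$$\kappa^\theta_C=\theta^{|C|}\kappa_C,\qquad|C|\ge2.\tag{4}$$

We write $\|\kappa_C\|=\sum_f|\kappa_C(f)|$.

**Definition 4** (Complete dependence decay). *A texture has complete dependence decay if $\sum_{C\ni0}s^{|C|}\|\kappa_C\|<\infty$ for some $s>0$.*

The terms with $|C|=2$ show that a histogram of any $k$ pixels has variance $O(1/k)$, which gives dependence decay in the sense of [1]. Definition 4 imposes summability at all orders. Up to noise, it characterizes the textures generated by light templates, as we prove in Appendix B.

**Theorem 2** (Characterization up to noise). *For a texture $F$, the following are equivalent:*

*(i) $F$ has complete dependence decay.*

*(ii) For some $\theta>0$, $F^\theta$ has a light lookup rule with $m<1$.*

*(iii) For some $\theta>0$, every finite set is covered almost surely by a light template that is invisible on $F^\theta$.*

*(iv) For some $\theta>0$, $F^\theta$ is the dead leaves texture of a light template.*

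*In that case, (ii)–(iv) hold for all sufficiently small $\theta>0$.*

### E. Persistence Length and the Noise Threshold

We say that $F$ has *persistence length* $r$ if $F_A$ and $F_B$ are independent whenever $A$ and $B$ are more than $r$ apart. This is the joint form of the pairwise definition in [1]. For an integer $r\ge1$, let $\mathcal G_r$ be the graph joining distinct pixels at distance at most $r$, and let $p_c(r)\in(0,1)$ be its site percolation threshold. The following is proved in Appendix C.

**Theorem 3** (Sharp worst-case threshold).

*(a) Let $\theta<p_c(r)$, and let $F$ be any texture with persistence length $r$. Every finite nonempty $S$ is covered by a light template that is invisible on $F^\theta$, and connected if $S$ is. Thus $F^\theta$ is a dead leaves texture with connected templates.*

*(b) Let $p_c(r)<\theta\le1$. There is a texture $F$ with persistence length $r$, on a finite alphabet depending on $r$ and $\theta$, such that $F^\theta$ is not a dead leaves texture and has no invisible template. Moreover, for some $C,c>0$, every random template $T$ independent of $F^\theta$ satisfies, for all $n\ge1$,*

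$$d_{\rm TV}(O_TF^\theta,F^\theta)\ge\Pr\big(R\supset[-n,n]^2\big)-Ce^{-cn}.\tag{5}$$

Here $d_{\rm TV}$ is the total variation distance between the laws. Part (b) shows that the freedom to choose patterns does not make exact representation automatic. Together with part (a), it also shows that the noise in Theorem 2 cannot be omitted.

## III. PROPOSED ALGORITHM

We now construct the template of Theorem 1. The idea is to cover every pixel whose value we would otherwise need to read. We delete pixels from the texture one at a time, ask which remaining pixels are needed to restore each one, and schedule those for deletion as well. When no requests remain, we restore the deleted pixels in reverse order.

### A. Lookups After Deletion

Let $H$ be a finite list of deleted pixels, and let $x\notin H$. The following procedure returns a lookup for $x$ that avoids $H$. All calls use fresh randomness.

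```
1: procedure [B, φ] = QUERY(x, H)
2:    if H is empty then
3:       draw B from λ and return (B, φ_B), translated to x
4:    end if
5:    write H = (H', y), where y is the last entry
6:    call QUERY(x, H'), QUERY(y, H'), QUERY(x, H'), ... in turn,
         obtaining (B_1, φ_1), (B_2, φ_2), ..., and stop at the
         first J for which B_J contains neither x nor y
7:    B = (B_1 ∪ ... ∪ B_J) \ {x, y}
8:    φ = the composition of φ_J, ..., φ_1
9: end procedure
```

The composition in line 8 acts as follows. Given values on $B$, draw $v_J$ from $\phi_J$. For $j=J-1,\dots,1$, draw $v_j$ from $\phi_j$, using $v_{j+1}$ as the value of whichever of $x,y$ belongs to $B_j$. The output is $v_1$.

### B. Shape and Pattern

```
 1: procedure [R, h] = TEMPLATE(S)
 2:    U = S, k = 0
 3:    while U is not empty do
 4:       k = k + 1
 5:       remove the lexicographically first pixel x_k from U
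 6:       [B_k, φ_k] = QUERY(x_k, (x_1, ..., x_{k-1}))
 7:       U = U ∪ B_k
 8:    end while
 9:    τ = k, R = {x_1, ..., x_τ}
10:    for k = τ, ..., 1, draw h(x_k) from φ_k( · | h on B_k)
11: end procedure
```

At termination, $B_k\subset\{x_{k+1},\dots,x_\tau\}$. Line 10 therefore reads only values that it has already drawn, and no background pixel is consulted.

## IV. EXAMPLES AND DISCUSSION

### A. Markov Textures

Suppose the conditional law of a pixel depends only on the values $\xi$ of $\Delta$ neighbors, and put $\gamma=\sum_v\min_\xi\Pr(v\mid\xi)$. We can sample from the common part of these laws with probability $\gamma$, and otherwise consult all the neighbors. This rule has $m=\Delta(1-\gamma)$. Theorem 1 thus applies whenever $\Delta(1-\gamma)<1$, which is the high-noise condition of [14].

### B. The Ising Texture

Let $F$ be the zero-field, nearest-neighbor Ising model with values $\pm1$ and inverse temperature $\beta\ge0$, taken as the limit with free boundary conditions. Its critical point is $\beta_c\approx0.44$.

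**Corollary 1** (Ising textures are dead leaves). *For $\beta\le0.23$, $F$ itself is the dead leaves texture of a light, connected template. Some noisy version of $F$ is the dead leaves texture of a light template if and only if $\beta<\beta_c$.*

*Proof:* Consider the following rule.

- With probability $2(\tanh4\beta-\tanh2\beta)$, copy a uniformly chosen neighbor.
- With probability $2\tanh2\beta-\tanh4\beta$, take the majority of a uniformly chosen set of three neighbors.
- Otherwise, toss a fair coin.

When the neighbors sum to $0,\pm2,\pm4$, the output has mean $0,\pm\tanh2\beta,\pm\tanh4\beta$, as required. The rule has range 1 and $m=4\tanh2\beta-\tanh4\beta$. This increases with $\beta$ and is below $0.995$ at $\beta=0.23$, so Theorem 1 applies.

For the second claim, let $u_j$ denote the joint cumulant of $j$ spins, and put
$$b_j=\sum_{x_1,\dots,x_{j-1}}u_j(0,x_1,\dots,x_{j-1}).$$
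Odd cumulants vanish, and $(-1)^{k-1}u_{2k}\ge0$ by [20]. By [21, Theorem 1, Proposition 2, and Remark 4], the series $\sum_j b_jz^j/j!$ has a positive radius of convergence when $\beta<\beta_c$, while $b_2=\infty$ when $\beta\ge\beta_c$.

The indicator of $\{F(x)=v\}$ is $(1+vF(x))/2$, so $\|\kappa_C\|=|u_j(C)|$ for $|C|=j\ge2$. Hence
$$\sum_{C\ni0,\,|C|=j}\|\kappa_C\|\le\frac{|b_j|}{(j-1)!},$$
and for $j=2$ the left side equals $b_2-1$. Complete dependence decay therefore holds exactly when $\beta<\beta_c$, and Theorem 2 finishes the proof. ∎

### C. Consequences for Segmentation

Suppose $F$ has a finite-range rule with $m<1$. Choose one of $M$ widely separated $n\times n$ squares uniformly at random, and cover it with its invisible template. By Theorem 1(b), with probability tending to one as $n\to\infty$, the occluded region is that square together with a margin of width $O(\log n)$.

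The image has the same law for all $M$ choices. No algorithm can therefore identify the square with probability greater than $1/M$, even if it knows the law of $F$ and the construction. This does not conflict with [1], where the component textures are distinguished by their histograms and are not adapted to the boundary.

The logarithmic margin is necessary in general. Take the Ising texture with $0<\beta<\beta_c$, let $S=[1,n]^2$, and put $\chi=\sum_x\mathbb E F(0)F(x)<\infty$. For any invisible template and $k\ge1$, let $\mathcal E$ be the event that $R\supset S$ and every pixel of $R$ is at distance less than $k$ from $S$. Consider

$$Y(f)=\frac1n\sum_{i=1}^nf(i,n)f(i,n+k).$$

Griffiths' inequality gives $\mu=\mathbb EY(F)\ge\tanh^k\beta$, and $u_4\le0$ gives $\operatorname{Var}Y(F)\le2\chi/n$. Given a template in $\mathcal E$, the variable $Y(O_TF)$ has mean zero and variance at most $\chi/n$. Since $Y(F)$ and $Y(O_TF)$ have the same law, two applications of Chebyshev's inequality at $\mu/2$ yield

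$$\Pr(\mathcal E)\le\frac{12\chi}{n\tanh^{2k}\beta}.$$

Thus $k$ must be at least of order $\log n$ for $\Pr(\mathcal E)$ to stay bounded away from zero.

## V. CONCLUSIONS AND FUTURE DIRECTIONS

We showed that textures with subcritical lookup rules are exactly dead leaves textures, and that arbitrarily large objects can be placed on them without a statistical trace. Up to noise and for light templates, both properties are equivalent to complete dependence decay. For finite persistence length, site percolation determines the worst-case noise threshold.

Our constructions use patterns adapted to their shapes, so they do not settle which textures arise from constant-valued leaves. The templates of Theorem 2 need not be connected. We also leave open the noiseless Ising model for $0.23<\beta<\beta_c$, the case $\theta=p_c(r)$, and the threshold in Theorem 3 for a fixed alphabet.

## APPENDIX A
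## PROOF OF THEOREM 1

*Proof:* A *family tree* has nodes located at pixels. A node at $y$ has one child at each pixel of $y+B$, where $B\sim\lambda$ is drawn independently for every node. Since $m<1$, the tree is almost surely finite, with mean size $1/(1-m)$. To *open* a node is to reveal its children. When we open nodes from the root downward, the subtrees of revealed but unopened nodes remain independent family trees.

**Queries.** We show by induction on the length of $H$ that QUERY$(x,H)$ terminates and can be run on a tree rooted at $x$, each execution of line 3 opening one node, with the following properties.

1. It first opens the root, and thereafter only children of opened nodes. No node is opened twice, and all opened nodes lie in $H\cup\{x\}$.
2. The output $B$ avoids $H\cup\{x\}$, and each of its pixels carries a revealed, necessarily unopened, node.
3. With the expectation taken over the query alone,

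$$\Pr\big(F(x)=v\mid F_{X\setminus(H\cup\{x\})}\big)=\mathbb E\,\phi(v\mid F_B).\tag{6}$$

For empty $H$, this is Definition 3. Let $H=(H',y)$. Whenever a call in line 6 requests the other member of $\{x,y\}$, property 2 supplies an unopened node there. We run the next call on the subtree of that node, which provides fresh randomness. Each call opens a new node of a finite tree, so $J<\infty$ almost surely. Properties 1 and 2 follow.

For property 3, let $\mu_x$ and $\mu_y$ be the conditional laws of $F(x)$ and $F(y)$ given the pixels outside $H'\cup\{x,y\}$. Conditioning (6) for $(x,H')$ on these pixels gives

$$\mu_x(v)=\mathbb E\Big[1_{\{y\notin B_1\}}\phi_1(v\mid F_{B_1})+1_{\{y\in B_1\}}\sum_{v'}\phi_1(v\mid F_{B_1\setminus y},v')\,\mu_y(v')\Big].$$

The same holds with $x$ and $y$ exchanged. Using these identities alternately, $j$ times in all, expresses $\mu_x(v)$ as $\mathbb E[1_{\{J\le j\}}\phi(v\mid F_B)]$ plus a remainder between $0$ and $\Pr(J>j)$. Letting $j\to\infty$ proves (6).

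**Shape.** Run TEMPLATE on a forest with one independent tree rooted at each pixel of $S$. After $k$ steps, all opened nodes lie in $\{x_1,\dots,x_k\}$, which is disjoint from $U$. Every pixel of $U$ therefore carries a revealed, unopened node on which to run its query. Each step opens a new node, so the procedure terminates, and $R$ is exactly the set of locations of opened nodes.

It follows that $|R|$ is at most the size of the forest, whose mean is $|S|/(1-m)$. A pixel farther than $kr$ from $S$ requires a node in generation $k+1$. The expected number of such nodes is $|S|m^{k+1}$, which proves (b). Ancestors of opened nodes are opened, which proves (c).

For (a), let $g(z)=\sum_B\lambda(B)z^{|B|}$. Since $g'(1)<1$ and the rule is light, there is a $z>1$ with $g(z)<z$. Put $s=z/g(z)>1$. If $N_j$ counts the nodes in the first $j$ generations of a tree, then $N_0=0$ and $\mathbb Es^{N_{j+1}}=s\,g(\mathbb Es^{N_j})$. By induction, $\mathbb Es^{N_j}\le z$ for all $j$. Hence $\mathbb Es^{|R|}\le z^{|S|}$.

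**Invisibility.** Take $F$ independent of the procedure. Define $G_k$ by starting from $F$ and, for $j=\min(k,\tau),\dots,1$, redrawing the value at $x_j$ from $\phi_j$, given the current values on $B_j$. Thus $G_0=F$.

Condition on the first $k-1$ queries. If they complete the shape, then $G_k$ and $G_{k-1}$ have the same description. Otherwise, they determine $x_k$ and the set $D=X\setminus\{x_1,\dots,x_{k-1}\}$. By (6), redrawing $x_k$, averaged over the $k$th query, resamples that pixel from its conditional law given $F_{D\setminus x_k}$. This preserves the law of $F_D$.

The remaining redraws are those that define $G_{k-1}$. Their result depends on the starting image only through its restriction to $D$, because $B_j$ avoids $x_1,\dots,x_j$. Hence $G_k$ and $G_{k-1}$ have the same law.

Every $G_k$ therefore has the law of $F$. On $\{\tau\le k\}$, the redraws are those of line 10, so $G_k$ can be coupled to equal $O_TF$. Thus $d_{\rm TV}(O_TF,F)\le\Pr(\tau>k)\to0$. Lemma 1 gives the dead leaves representation. ∎

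## APPENDIX B
## PROOF OF THEOREM 2

*Proof:* Theorem 1 gives (ii)⇒(iii), and Lemma 1 gives (iii)⇒(iv), with the same $\theta$.

**(i) implies (ii).** Let $\theta\le1/2$, and let $p$ be the one-pixel law of $F^\theta$, so that $p\ge1/(2|V|)$. In this part, all sets $C$ have at least two elements. Put $w_C=\kappa^\theta_C/p^{\otimes C}$. By (4),
$$|w_C|\le a_C:=(2|V|\theta)^{|C|}\|\kappa_C\|.$$
By (i), all sufficiently small $\theta$ satisfy

$$\sum_{C\ni0}4^{|C|}a_C\le\tfrac12.\tag{7}$$

For finite $D$, let $\rho_D>0$ be the density of $F^\theta_D$ with respect to $p^{\otimes D}$. Separating the block containing $x$ in (3) gives

$$\rho_D=\rho_{D\setminus x}+\sum_{x\in C\subset D}w_C\,\rho_{D\setminus C}.$$

Set $g_{D,x}=\rho_D/\rho_{D\setminus x}-1$. Dividing by $\rho_{D\setminus x}$ and deleting the pixels of $C\setminus x$ one at a time, we obtain

$$g_{D,x}=\sum_{x\in C\subset D}w_C\prod_{y\in C\setminus x}(1+g_{D_{C,y},y})^{-1},\tag{8}$$

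where $D_{C,y}\subset D\setminus x$ is the set remaining just before $y$ is deleted.

We next build a majorant for (8) that does not depend on $D$. For nonnegative functions on finite subsets of $X$, define

$$(bb')(B)=\sum_{B_1\cup B_2=B}b(B_1)b'(B_2),\qquad N(b)=\sum_B2^{|B|}b(B).$$

Then $N(bb')\le N(b)N(b')$. With $e_C$ the unit mass at $C$ and $b^0=e_\emptyset$, consider the system

$$b_x=\sum_{C\ni x}a_C\,e_C\prod_{y\in C\setminus x}\ \sum_{j\ge0}b_y^{\,j},\qquad x\in X.\tag{9}$$

Iteration from zero is increasing, and by (7) it preserves the bounds $N(b_x)\le1/2$. By monotone convergence, the limit solves (9) and satisfies the same bounds.

We claim that

$$g_{D,x}=\sum_{x\in B\subset D}g_{D,x,B},\qquad|g_{D,x,B}|\le b_x(B),$$

where $g_{D,x,B}$ depends only on the values on $B$ and has $p$-mean zero in the coordinate $x$. We use induction on $|D|$. The inductive bound permits us to expand each inverse in (8) as an absolutely convergent geometric series. Grouping terms by the union of their index sets and comparing with (9) gives the stated bound. In each term, only $w_C$ involves the coordinate $x$, and it has mean zero there. This proves the claim.

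Let $D$ increase to $X$ along a subsequence of boxes on which every $g_{D,0,B}$ converges, say to $g_B$. The conditional law of the origin given $D\setminus0$ is $p\,(1+g_{D,0})$. By martingale and dominated convergence,

$$\Pr\big(F^\theta(0)=v\mid F^\theta_{X\setminus0}\big)=p(v)\Big(1+\sum_{B\ni0}g_B(v,F^\theta_{B\setminus0})\Big).$$

For each $B$ with $b_0(B)>0$, put $\lambda(B\setminus0)=b_0(B)$ and $\phi_{B\setminus0}=p\,(1+g_B/b_0(B))$. By the claim, these are probability kernels. Assign the remaining mass to the empty set, with kernel $p$. Since $N(b_0)\le1/2$, this rule is light and has $m\le1/2$.

**(iv) implies (i).** By (4), it suffices to show that the dead leaves texture $F$ of a light template $T$ has complete dependence decay.

For families of signed measures indexed by finite sets, use the commutative product $(a*b)_A=\sum_{B\subset A}a_B\otimes b_{A\setminus B}$, as in [17]. In this algebra, (3) reads $P=\exp\kappa$.

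For a fixed template $t=(R,h)$, the cumulants of $O_tF$ are $\kappa+J^t$, where

$$J^t_C=\begin{cases}\delta_{h(x)}-\kappa_{\{x\}},&C=\{x\}\subset R;\\-\kappa_C,&|C|\ge2,\ C\cap R\ne\emptyset;\\0,&\text{otherwise.}\end{cases}$$

Thus $P^t=P*\exp J^t$. Multiplying (2) by $\exp(-\kappa)$ gives $\sum_t\nu(t)(\exp J^t-1)=0$, where each component converges absolutely by (1). For $|A|\ge2$, we separate the one-block partition and find

$$\Lambda(A)\,\kappa_A=\sum_t\nu(t)\sum_{\pi:\,|\pi|\ge2}\ \bigotimes_{C\in\pi}J^t_C.\tag{10}$$

Let
$$k_n=\sum_{A\ni0,\ 2\le|A|\le n}s^{|A|}\|\kappa_A\|,\qquad k_1=0.$$
Exactly $|A|$ translates of $A$ contain the origin. Hence $k_n$ is also the sum of $|A|s^{|A|}\|\kappa_A\|$ over one representative of each translation class.

Now apply (10) and $\Lambda(A)\ge|A|$. By stationarity, the sum over translates of $T$ in $\nu$ becomes a sum over translates of $A$. Every block in (10) has at most $n-1$ elements, so

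$$k_n\le\mathbb E\sum_{j\ge2}\frac1{j!}\Big(\sum_{|C|\le n-1}s^{|C|}\|J^T_C\|\Big)^j\le\Psi(2s+k_{n-1}),$$

where $\Psi(u)=\mathbb E[e^{u|R|}-1-u|R|]$. Because $T$ is light, $\Psi(u)=O(u^2)$ near zero. Choose $s>0$ with $\Psi(3s)\le s$. Induction gives $k_n\le s$ for every $n$, proving (i). ∎

## APPENDIX C
## PROOF OF THEOREM 3

Throughout, $\Xi$ is the set of pixels retained in $F^\theta$.

*Proof of (a):* Take an independent copy of $F^\theta$, built from $F'$ and $\Xi'$. Let $K$ be the union of the $\mathcal G_r$-clusters of $\Xi'$ that meet $S$. Let $R$ consist of $S$ and all pixels within distance $r$ of $K$, and let $h$ be the restriction of the copy to $R$.

Subcritical site percolation on a transitive graph has exponentially decaying cluster sizes [22, Theorem 3], so this template is light. It is connected if $S$ is.

We have $\Xi'\cap R=K$, and the event $\{R=A\}$ depends only on $\Xi'\cap A$. Hence $\Xi''=K\cup(\Xi\setminus R)$ has the law of $\Xi$. Given $\Xi$ and $\Xi'$, the occluded image has law $P_K\otimes P_{\Xi\setminus R}$ on $\Xi''$ and independent uniform values elsewhere. Since $K$ is more than $r$ from $X\setminus R$, this product equals $P_{\Xi''}$. The template is thus invisible, and Lemma 1 applies. ∎

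For (b), we need a consequence of a standard block argument. No independence between $\Sigma$ and $\Xi$ is assumed below.

**Lemma 2** (Percolation avoids rare edges). *Let $\theta>p_c(r)$. There are an integer $q\ge2$ and $C,c>0$ with the following property. Suppose a random set $\Sigma$ of edges of $\mathcal G_r$ satisfies*

$$\Pr(E\subset\Sigma)\le q^{-|E|}\quad\text{for every finite edge set }E.\tag{11}$$

*Then, with probability at least $1-Ce^{-cn}$, some infinite self-avoiding $\mathcal G_r$-path in $\Xi$ starts in $[-n,n]^2$ and avoids $\Sigma$.*

*Proof:* Let $d(a)$ be the distance from $a$ to $\Xi$. Call a nearest-neighbor bond $\{a,b\}$ *open* if $d(a)+d(b)+1\le r$. Shortest lattice paths between $\mathcal G_r$-neighbors in $\Xi$ are open, so there is almost surely an infinite open cluster. Conversely, moving each vertex of an open path to a fixed nearest pixel of $\Xi$ moves it by less than $r$ and produces a $\mathcal G_r$-walk.

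The open bonds are invariant under the lattice symmetries, and are positively associated by Harris' inequality. With probability tending to one, an open path joins $[-L,L]^2$ to infinity. Such a path crosses one of four surrounding $2L\times6L$ rectangles in the short direction. By positive association and symmetry, the probability of each of these crossings tends to one.

By [23, Theorem 1], for any invariant, positively associated bond percolation on $\mathbb Z^2$, the probability of a long crossing of this rectangle is at least $\psi$ of that of a short crossing, where $\psi$ is a fixed increasing homeomorphism of $[0,1]$. Long crossings therefore also have probability tending to one.

For $z\in\mathbb Z^2$, let $Q_z=2Lz+[-4L,4L]^2$. Call $z$ *faulty* if either of the following occurs:

- one of the two $2L\times6L$ rectangles centered at $2Lz$, horizontal or vertical, lacks a long open crossing;
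- $Q_z$ contains an edge of $\Sigma$.

Given $\eta>0$, choose $L\ge r$ so that the first event has probability at most $\eta$. This event depends only on $\Xi\cap Q_z$. Then choose $q$ so that $Q_z$ contains at most $\eta q$ edges of $\mathcal G_r$.

For $j$ disjoint squares, the probability that all fail in the first way is at most $\eta^j$, by independence. The same bound holds for the second way, by (11) and a union bound. Among any $\ell$ indices, some $j\ge\ell/25$ are congruent modulo 5 and so have disjoint squares. If all of these are faulty, at least half fail in the same way. The probability that $\ell$ given indices are faulty is thus at most $2^j\eta^{j/2}$. We fix $\eta$ so that this is at most $32^{-\ell}$.

Let $a\ge1$ be an integer, and suppose no infinite 4-connected path of nonfaulty indices starts in $[-a,a]^2$. By planar duality, an 8-connected circuit of at least $a$ faulty indices surrounds the origin. This has probability at most
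$$\sum_{\ell\ge a}\ell\,8^\ell\,32^{-\ell}\le2^{1-a}.$$

Along a path of nonfaulty indices, the rectangle crossings join into an open connected set. Moving its vertices to $\Xi$ gives an infinite connected subgraph of $\mathcal G_r$. Each of its edges lies in a nonfaulty square, and so avoids $\Sigma$. The subgraph meets $[-n,n]^2$ if $2La+4L\le n$, which proves the lemma. ∎

*Proof of (b):* Take $q$ from Lemma 2. Give each edge of $\mathcal G_r$ an independent uniform label in $\mathbb Z_q$, and let $F(x)$ list the labels of the edges at $x$, ordered by displacement. This texture has persistence length $r$. Write $G=F^\theta$.

In an arbitrary image, each end of an edge reports a label for that edge. Call the edge *matched* if the two reports agree. The texture $G$ has two properties:

- Every edge with both ends in $\Xi$ is matched.
- If one end is selected from each of several distinct edges, the corresponding reports are independent and uniform.

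**Single templates.** In $O_TG$, let $\Sigma$ be the set of matched edges with exactly one end in $R$. Conditioning on $T$ and applying the second property to the outer ends gives (11).

Let $\delta=d_{\rm TV}(O_TG,G)$. Couple $O_TG$ with a copy $G'$ of $G$, together with its retained set $\Xi'$, so that the two images agree with probability $1-\delta$. If they agree and $R\supset[-n,n]^2$, every infinite self-avoiding path in $\Xi'$ from that square leaves $R$ through an edge of $\Sigma$. Lemma 2 now gives (5).

If an invisible template existed, its translates, and superpositions of a fixed number of independent translates, would also be invisible. Such a superposition can cover any given square with probability at least $1/2$. This contradicts (5) for large $n$.

**Dead leaves.** Suppose $G$ is a dead leaves texture. Realize it that way, and draw $\Xi$ from its conditional law given $G$. Now let $\Sigma$ be the set of matched edges whose ends show different leaves. We verify (11).

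Fix a finite edge set $E$, and reveal the leaves meeting its endpoints in order of increasing depth. Call an edge *bare*, *pending* or *finished* when zero, one or two of its ends have been covered. Put $y_e=1/q$ for bare and pending edges, and $y_e=1_{\{e\in\Sigma\}}$ for finished edges.

At any step, let $E'$ be the set of pending edges, and let $W$ be the event that all of them end up matched. The unrevealed leaves form an independent copy of $G$ on the endpoints. By the second property, the conditional probability of $W$ equals $\prod_{e\in E'}y_e$, both before and after the next leaf is revealed. The conditional mean of this product is therefore unchanged by that leaf.

The other factors cannot increase in this step. Those of finished edges stay fixed. That of a bare edge becomes $1/q$ or $0$, since an edge whose ends are first covered by the same leaf is not in $\Sigma$.

Hence $\prod_{e\in E}y_e$ is a bounded supermartingale. It starts at $q^{-|E|}$ and eventually equals $1_{\{E\subset\Sigma\}}$, which proves (11).

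By Lemma 2, with positive probability there is an infinite self-avoiding path of matched edges avoiding $\Sigma$. All of its pixels show the same leaf. This is impossible, because every leaf is finite. ∎

## REFERENCES

[1] M. T. McCann, D. G. Mixon, M. C. Fickus, C. A. Castro, J. A. Ozolek, and J. Kovačević, "Images as occlusions of textures: A framework for segmentation," *IEEE Trans. Image Process.*, vol. 23, 2014.

[2] M. L. Massar, R. Bhagavatula, M. Fickus, and J. Kovačević, "Local histograms and image occlusion models," *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[3] G. Matheron, "Modèle séquentiel de partition aléatoire," Centre de Morphologie Mathématique, Tech. Rep., 1968.

[4] D. Jeulin, "Dead leaves models: From space tessellation to random functions," in *Advances in Theory and Applications of Random Sets*. World Scientific, 1997.

[5] C. Bordenave, Y. Gousseau, and F. Roueff, "The dead leaves model: A general tessellation modeling occlusion," *Adv. Appl. Probab.*, vol. 38, 2006.

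[6] A. B. Lee, D. Mumford, and J. Huang, "Occlusion models for natural images: A statistical study of a scale-invariant dead leaves model," *Int. J. Comput. Vis.*, vol. 41, 2001.

[7] R. Achddou *et al.*, "VibrantLeaves: A principled parametric image generator for training deep restoration models," arXiv:2504.10201, 2025.

[8] X. Pitkow, "Exact feature probabilities in images with occlusion," *J. Vis.*, vol. 10, 2010.

[9] C. J. Gommes, "Surface correlation functions of dead-leaves models," arXiv:2604.11236, 2026.

[10] G. R. Cross and A. K. Jain, "Markov random field texture models," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 5, 1983.

[11] E. Praun, A. Finkelstein, and H. Hoppe, "Lapped textures," in *Proc. SIGGRAPH*, 2000.

[12] V. Kwatra, A. Schödl, I. Essa, G. Turk, and A. Bobick, "Graphcut textures: Image and video synthesis using graph cuts," *ACM Trans. Graph.*, vol. 22, 2003.

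[13] S. Kalikow, "Random Markov processes and uniform martingales," *Israel J. Math.*, vol. 71, 1990.

[14] O. Häggström and J. E. Steif, "Propp–Wilson algorithms and finitary codings for high noise Markov random fields," *Combin. Probab. Comput.*, vol. 9, 2000.

[15] A. Galves, E. Löcherbach, and E. Orlandi, "Perfect simulation of infinite range Gibbs measures and coupling with their finite range approximations," *J. Stat. Phys.*, vol. 138, 2010.

[16] K. Anand and M. Jerrum, "Perfect sampling in infinite spin systems via strong spatial mixing," *SIAM J. Comput.*, vol. 51, 2022.

[17] D. Ruelle, *Statistical Mechanics: Rigorous Results*. Benjamin, 1969.

[18] C. Gruber and H. Kunz, "General properties of polymer systems," *Commun. Math. Phys.*, vol. 22, 1971.

[19] R. L. Dobrushin, "Estimates of semi-invariants for the Ising model at low temperatures," *Amer. Math. Soc. Transl. Ser. 2*, vol. 177, 1996.

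[20] S. B. Shlosman, "Signs of the Ising model Ursell functions," *Commun. Math. Phys.*, vol. 102, 1986.

[21] J. Jiang and C. M. Newman, "Thermodynamic limit of the first Lee–Yang zero," *Commun. Pure Appl. Math.*, vol. 77, 2024; arXiv:2210.03602.

[22] T. Antunović and I. Veselić, "Sharpness of the phase transition and exponential decay of the subcritical cluster size for percolation on quasi-transitive graphs," *J. Stat. Phys.*, vol. 130, 2008; arXiv:0707.1089.

[23] L. Köhler-Schindler and V. Tassion, "Crossing probabilities for planar percolation," *Duke Math. J.*, vol. 172, 2023; arXiv:2011.04618.
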